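\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xls}{x_{\mathrm{LS}}}
\newcommand{\br}{b_{\mathcal{R}}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Randomized Block Kaczmarz Methods for Least Squares\\ Beyond the Smallest Singular Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

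\begin{abstract}
Randomized Kaczmarz methods solve a system $Ax=b$ by visiting a few rows or columns at a time. The double block method of Needell, Zhao and Zouzias converges linearly to the least squares solution, at a rate proportional to the square of the smallest nonzero singular value of $A$. Later work has accelerated such methods and freed them from the largest singular values, but the smallest one still controls the rate. In this paper we remove that dependence. We run the double block method, with the same blocks, on $2k+1$ random test problems whose solutions are known, and use their errors to correct the final iterate. The smallest squared singular value in the rate is then replaced by the mean of the $k$ smallest. The result holds for every matrix and right hand side, and needs no spectral gap, no lower paving bound and no spectral information. For a partition into $p$ row blocks $A_\upsilon$, an accelerated variant needs $\bigO(p+\sum_\upsilon\|A_\upsilon\|/\sigma_{k+1})$ iterations per digit, where $\sigma_{k+1}$ is the $(k+1)$st smallest nonzero singular value. The $k$ singular values below it enter the iteration count only through a logarithm.
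\end{abstract}
\end{frontmatter}

\section{Introduction}

The method of Kaczmarz~\cite{Kac37} solves a linear system $Ax=b$ by enforcing one equation at a time. A step reads a single row, which makes the method attractive when the matrix is too large to factor.

Throughout, $A$ is a real $n\times d$ matrix of rank $r\ge1$, with transpose $A^*$, pseudoinverse $A^\dagger$ and range $\range(A)$. We list its nonzero singular values in \emph{increasing} order,
\[
0<\sigma_1\le\sigma_2\le\dots\le\sigma_r,\qquad \kappa=\sigma_r/\sigma_1 .
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The least squares solution is $\xls=A^\dagger b$, and $b=\br+b^\perp$ with $\br=A\xls$.

Strohmer and Vershynin~\cite{SV09} project the iterate onto the hyperplane of a random equation, drawn with probability proportional to the squared norm of its row. For a consistent system and $x_0=0$ their argument gives
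\begin{equation}\label{eq:sv}
\EE\|x_T-\xls\|^2\le\Big(1-\frac{\sigma_1^2}{\|A\|_F^2}\Big)^T\|\xls\|^2 .
\end{equation}
On an inconsistent system the iterates only reach a neighborhood of $\xls$~\cite{Nee10}.

\subsection{The extended and double block methods}

Zouzias and Freris~\cite{ZF13} restore convergence to $\xls$ with a second sequence $z_t$, which approaches $b^\perp$ by means of column projections. Needell and Tropp~\cite{NT14} analyze projections onto many equations at once, using the following notion. We write $A_\upsilon$ for the submatrix with rows in $\upsilon$, and $A_{:,\tau}$ for the submatrix with columns in $\tau$.

\begin{definition}[Paving]
A partition of the rows of $A$ into $p$ blocks is a $(p,\alpha,\beta)$ \emph{row paving} if $\alpha I\preceq A_\upsilon A_\upsilon^*\preceq\beta I$ for every block $\upsilon$. A \emph{column paving} of $A$ is a row paving of $A^*$.
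\end{definition}

Needell, Zhao and Zouzias~\cite{NZZ15} join the two ideas. Their \emph{double block} method starts from $x_0=0$ and $z_0=b$. At each step it draws a column block $\tau$ and a row block $\upsilon$, and sets
\begin{equation}\label{eq:db}
z_t=z_{t-1}-A_{:,\tau}A_{:,\tau}^\dagger z_{t-1},\qquad
x_t=x_{t-1}+A_\upsilon^\dagger\,(b-z_t-Ax_{t-1})_\upsilon .
\end{equation}
For blocks drawn uniformly from a $(p,\alpha,\beta)$ row paving and a $(\overline p,\overline\alpha,\overline\beta)$ column paving, their main theorem states that
\begin{equation}\label{eq:nzz}
\EE\|x_T-\xls\|^2\le\gamma^T\|\xls\|^2+\big(\gamma^{\lfloor T/2\rfloor}+\overline\gamma^{\lfloor T/2\rfloor}\big)\frac{\|\br\|^2}{\alpha(1-\gamma)},
\end{equation}
where $\gamma=1-\sigma_1^2/(p\beta)$ and $\overline\gamma=1-\sigma_1^2/(\overline p\,\overline\beta)$. Each digit of accuracy thus takes $\bigO(\Lambda/\sigma_1^2)$ iterations, where
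\[
\Lambda=\max\{p\beta,\ \overline p\,\overline\beta\}.
\]

\subsection{Later improvements}

Du~\cite{Du19} removed the halving of the exponent for single rows and columns, and Du, Si and Sun~\cite{DSS20} gave a block method without pseudoinverses. Two further lines of work change the order of the rate.

The first is acceleration~\cite{LS13,LW16,AQRY16,GHRS18}. With importance sampling it lowers the number of iterations per digit to the order of
\begin{equation}\label{eq:acc}
p+\frac{1}{\sigma_1}\sum_\upsilon\|A_\upsilon\| .
\end{equation}
A recent accelerated row method for inconsistent and rank deficient systems is given in~\cite{XQH26}. The second line shows that suitable random blocks of about $q$ rows remove the $q$ \emph{largest} singular values from the rate~\cite{MDK20,DY24}, and that this can be combined with acceleration~\cite{DNRY25}.

In all of these results the iteration count grows like $1/\sigma_1$ or $1/\sigma_1^2$. One small singular value therefore spoils the guarantee, however good the rest of the spectrum may be. Ke and Luo~\cite{KL26} have proposed Kaczmarz methods for such nearly singular systems, which take an approximate kernel as input.

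\subsection{Contribution}

We show that the small singular values can be removed from the rate with no prior information about them. We run~\eqref{eq:db} on $b$ and, with the same blocks, on a few random problems whose solutions are known. At the end we add to $x_T$ the combination of the test errors that minimizes the residual. With $2k+1$ test problems, Theorem~\ref{thm:main} improves the exponent per iteration
\[
\text{from}\qquad\frac{\sigma_1^2}{2\Lambda}\qquad\text{to}\qquad\frac{\sigma_1^2+\dots+\sigma_k^2}{k\,\Lambda}.
\]
The lower paving bounds play no role, and the theorem covers every distribution of blocks. The test problems are needed only in an initial phase. After it, a constant fraction of the new exponent is attained with iterations on a single vector (Corollary~\ref{cor:replay}).

The same correction improves both later lines of work. Theorem~\ref{thm:acc} replaces $\sigma_1$ by $\sigma_{k+1}$ in the accelerated bound~\eqref{eq:acc}, and Corollary~\ref{cor:both} removes both ends of the spectrum at once. To our knowledge these are the first rates for randomized Kaczmarz methods that stay bounded away from zero as a few singular values tend to zero, for general matrices and with no approximate kernel supplied.

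The main tool is Lemma~\ref{lem:volume}. Bounds such as~\eqref{eq:sv} and~\eqref{eq:nzz} control the size of a product of random matrices. The lemma controls each of its singular values, and shows that the later ones decay faster.

\subsection{Organization}

Section~\ref{sec:main} presents the corrected double block method, its analysis and a lower bound. Section~\ref{sec:blocks} applies the theorem to particular choices of blocks. The accelerated variant is in Section~\ref{sec:acc}. Section~\ref{sec:sum} summarizes the options and Section~\ref{sec:related} discusses related work. Two auxiliary proofs are in the appendix.

\section{The Corrected Double Block Kaczmarz Method}\label{sec:main}

Once the blocks are drawn, the error of~\eqref{eq:db} is a linear function of $\xls$. We will see that this linear map is close to one of low rank long before it is close to zero. Its dominant range depends on the blocks that were drawn, so we sample that range by running the same blocks on other right hand sides. This gives Algorithm~\ref{alg:main}.

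\begin{algorithm}
\caption{Corrected Double Block Kaczmarz Solver}\label{alg:main}
\begin{algorithmic}[1]
\Require $A$, $b$, integers $T,m\ge1$, a distribution on pairs $(\tau,\upsilon)$ of column and row blocks
\State Draw $\Omega\in\RR^{n\times(m+1)}$ with independent standard normal entries
\State Set $B=[\,b,\ AA^*\Omega\,]$, $X_0=0$ and $Z_0=B$ \Comment{the test solutions are $A^*\Omega$}
\For{$t=1,\dots,T$}
\State Draw $(\tau,\upsilon)$ independently of the past
\State $Z_t=Z_{t-1}-A_{:,\tau}A_{:,\tau}^\dagger Z_{t-1}$
\State $X_t=X_{t-1}+A_\upsilon^\dagger\,(B-Z_t-AX_{t-1})_\upsilon$
\EndFor
\State Write $X_T=[\,x_T,\ X'\,]$ and set $H=X'-A^*\Omega$ \Comment{errors on the test problems}
\State Output $\xh=x_T+H(AH)^\dagger(b-Ax_T)$
\end{algorithmic}
\end{algorithm}

Consider the mean projections
\[
\overline P=\EE\,A_\upsilon^\dagger A_\upsilon\ \text{ on }\range(A^*),\qquad
\overline Q=\EE\,A_{:,\tau}A_{:,\tau}^\dagger\ \text{ on }\range(A).
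\]
Each has $r$ eigenvalues, counted with multiplicity. We merge them into one list $\mu_1\le\dots\le\mu_{2r}$.

\begin{theorem}\label{thm:main}
Let $1\le m\le2r$ and $\mu=(\mu_1+\dots+\mu_m)/m$. For every $b$ and every $T\ge1$, the output of Algorithm~\ref{alg:main} satisfies
\[
\sigma_1^2\,\EE\|\xh-\xls\|^2\le\EE\|A(\xh-\xls)\|^2\le16\,r\kappa^6\,T\,(1-\mu)^T\,\|\br\|^2 .
\]
If the blocks are drawn uniformly from a $(p,\alpha,\beta)$ row paving and a $(\overline p,\overline\alpha,\overline\beta)$ column paving, where $\alpha=\overline\alpha=0$ is allowed, and if $m=2k$, then
\begin{equation}\label{eq:paved}
\mu\ge\frac{\sigma_1^2+\dots+\sigma_k^2}{k\,\Lambda}.
\end{equation}
\end{theorem}

\textit{Proof.}
For a linear map $N$ between Euclidean spaces, with singular values $s_1\ge s_2\ge\cdots$, put
\[
\tail_m(N)=\sum_{j\ge m}s_j^2 .
\]
By the Eckart--Young theorem this is the squared Frobenius distance from $N$ to the maps of rank less than $m$. The first lemma bounds it for a random product.

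\begin{lemma}\label{lem:volume}
Let $\cX$ be a Euclidean space of dimension at least $m$, and let $M_1,M_2,\dots$ be independent random linear maps on $\cX$. Suppose that $K$ is self-adjoint and that $\EE\|M_tw\|^2\le\ip{w}{Kw}$ for all $w$ and $t$. Let $\gamma_m$ be the mean of the $m$ largest eigenvalues of $K$. Then every fixed linear map $C:\RR^q\to\cX$ satisfies
\[
\EE\tail_m(M_T\cdots M_1C)\le4\,\gamma_m^T\,\|C\|_F^2 .
\]
\end{lemma}

\textit{Proof.}
For $Y:\RR^m\to\cX$ define $\Phi(Y)=\det(Y^*Y)^{1/m}$. The inequality of arithmetic and geometric means gives $\Phi(Y)\le\|Y\|_F^2/m$. Fix $Y$ and factor it as $Y=US$, where $U:\RR^m\to\cX$ is an isometry and $S$ is square. Then $\Phi(M_tY)=\Phi(M_tU)\Phi(Y)$, and
\[
\EE\Phi(M_tU)\le\frac1m\EE\|M_tU\|_F^2\le\frac1m\tr(U^*KU)\le\gamma_m
\]
by Ky Fan's maximum principle. Let $\Gamma$ be a $q\times m$ standard Gaussian matrix, independent of the $M_t$. Conditioning on the past at each step, we obtain
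\begin{equation}\label{eq:volup}
\EE\Phi(M_T\cdots M_1C\Gamma)\le\gamma_m^T\,\EE\Phi(C\Gamma)\le\gamma_m^T\|C\|_F^2 .
\end{equation}
It remains to show that every fixed $N:\RR^q\to\cX$ satisfies
\begin{equation}\label{eq:vollow}
\EE\Phi(N\Gamma)\ge\tfrac14\tail_m(N).
\end{equation}

We may assume $\tail_m(N)>0$. Let $g_1,\dots,g_m$ be the columns of $\Gamma$, and let $\Pi_j$ be the orthogonal projection onto the span of $Ng_1,\dots,Ng_j$, with $\Pi_0=0$. By Gram--Schmidt,
\[
\Phi(N\Gamma)=\prod_{j=1}^m d_j^{1/m},\qquad d_j=\|(I-\Pi_{j-1})Ng_j\|^2 .
\]
Given $g_1,\dots,g_{j-1}$, the variable $d_j$ is distributed as $\sum_ia_i\xi_i^2$. Here the $\xi_i$ are independent copies of a standard normal variable $\xi$, the $a_i$ are nonnegative, and
\[
a:=\sum_ia_i=\|(I-\Pi_{j-1})N\|_F^2\ge\tail_m(N),
\]
because $\Pi_{j-1}N$ has rank less than $m$. Concavity of the $m$th root gives
\[
\EE\big[d_j^{1/m}\mid g_1,\dots,g_{j-1}\big]\ge a^{1/m}\sum_i\frac{a_i}{a}\,\EE|\xi_i|^{2/m}\ge\tail_m(N)^{1/m}\,\EE|\xi|^{2/m}.
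\]
Applying this for $j=m,m-1,\dots,1$ yields $\EE\Phi(N\Gamma)\ge\tail_m(N)(\EE|\xi|^{2/m})^m$. By Jensen's inequality the last factor is at least $\exp(\EE\log\xi^2)$. Finally, $\EE\log\xi^2=-\log2-0.577\ldots>-\log4$, where $0.577\ldots$ is Euler's constant. This proves~\eqref{eq:vollow}. We apply it conditionally to $N=M_T\cdots M_1C$ and compare with~\eqref{eq:volup}.
$\hfill\Box$

\medskip
The second lemma says that $m+1$ Gaussian samples capture a matrix up to its tail. It is a one-vector form of the range finder estimate of Halko, Martinsson and Tropp~\cite{HMT11}, and we give its proof in the appendix.

\begin{lemma}\label{lem:range}
Let $N$ be a fixed matrix with $q$ columns, let $v\in\RR^q$, and let $\Omega$ be a $q\times(m+1)$ standard Gaussian matrix. Then
\[
\EE\min_c\|Nv-N\Omega c\|^2\le\tail_m(N)\,\|v\|^2 .
\]
\end{lemma}

We now write~\eqref{eq:db} as a random product. Let $P_t=A_\upsilon^\dagger A_\upsilon$ and $Q_t=A_{:,\tau}A_{:,\tau}^\dagger$ be the projections of step $t$. Put $e_t=x_t-\xls$ and $f_t=z_t-b^\perp$. Since $Q_tb^\perp=0$ and $f_0=\br$, we have
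\[
f_t=(I-Q_t)f_{t-1}\in\range(A).
\]
It follows that $b-z_t-Ax_{t-1}=-A(e_{t-1}+A^\dagger f_t)$, and hence
\[
e_t=(I-P_t)e_{t-1}-P_tA^\dagger f_t\in\range(A^*).
\]
Thus $(e_t,f_t)=M_t(e_{t-1},f_{t-1})$, where the $M_t$ are independent linear maps on $\cX=\range(A^*)\times\range(A)$ that do not depend on $b$. With $\eta=1/T$, equip $\cX$ with the Euclidean norm
\[
\|(e,f)\|_\cX^2=\eta\sigma_1^2\|e\|^2+\|f\|^2 .
\]
The two terms of $e_t$ are orthogonal, and $\|P_tA^\dagger f_t\|\le\|f_t\|/\sigma_1$. Therefore
\[
\|M_t(e,f)\|_\cX^2\le\eta\sigma_1^2\|(I-P_t)e\|^2+(1+\eta)\|(I-Q_t)f\|^2 .
\]
Taking expectations shows that Lemma~\ref{lem:volume} applies with
\[
K=(1+\eta)\big[(I-\overline P)\oplus(I-\overline Q)\big],\qquad\gamma_m=(1+\eta)(1-\mu).
\]

Next we account for the correction. Define $C:\RR^n\to\cX$, $G:\cX\to\RR^n$ and $N$ by
\[
C\omega=(-A^*\omega,\ AA^*\omega),\qquad G(e,f)=Ae,\qquad N=GM_T\cdots M_1C .
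\]
A problem with least squares solution $A^*\omega$ has initial error $C\omega$, so its final error satisfies $Ae_T=N\omega$. For the test problems this gives $AH=N\Omega$. For $b$ itself it gives $Ax_T-\br=Nv$, where $v=(AA^*)^\dagger b$ and $\|v\|\le\|\br\|/\sigma_1^2$. The range of $AH$ is orthogonal to $b^\perp$, so the last line of the algorithm yields
\begin{equation}\label{eq:linear}
A\xh-\br=\big(I-(N\Omega)(N\Omega)^\dagger\big)Nv .
\end{equation}
The matrix $\Omega$ is independent of $N$. We apply Lemma~\ref{lem:range} conditionally on $N$, use $\tail_m(N)\le\|G\|^2\tail_m(M_T\cdots M_1C)$, and then apply Lemma~\ref{lem:volume}. The result is
\begin{equation}\label{eq:master}
\EE\|A(\xh-\xls)\|^2\le\frac{4\,\|G\|^2\|C\|_F^2}{\sigma_1^4}\,\gamma_m^T\,\|\br\|^2 .
\end{equation}
With respect to the norm of $\cX$,
\[
\|G\|^2\le\frac{\sigma_r^2}{\eta\sigma_1^2}=T\kappa^2,\qquad
\|C\|_F^2=\sum_{j=1}^r\big(\eta\sigma_1^2\sigma_j^2+\sigma_j^4\big)\le(1+\eta)\,r\sigma_r^4 .
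\]
Since $(1+1/T)^{T+1}\le4$, the bound on $\EE\|A(\xh-\xls)\|^2$ follows. The vector $x_T$ and the columns of $H$ lie in $\range(A^*)$, so $\sigma_1\|\xh-\xls\|\le\|A(\xh-\xls)\|$.

For a paving, $A_\upsilon^\dagger A_\upsilon\succeq A_\upsilon^*A_\upsilon/\beta$. Averaging gives $\overline P\succeq A^*A/(p\beta)$, and likewise $\overline Q\succeq AA^*/(\overline p\,\overline\beta)$. Hence $\mu_{2j}\ge\mu_{2j-1}\ge\sigma_j^2/\Lambda$ for each $j$, which proves~\eqref{eq:paved}.
$\hfill\Box$

\subsection{Implementation}

An iteration of Algorithm~\ref{alg:main} reads the same two blocks as~\eqref{eq:db} and applies them to $m+2$ vectors. If dense blocks are factored when they are drawn, the order of the cost is unchanged as long as $m$ is at most the block size. In any case the cost grows by a factor of at most $m+2$. The setup and the correction take three passes over $A$ and one least squares problem with $m+1$ unknowns. The iterates occupy $\bigO(m(n+d))$ memory.

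The factor $m+2$ need not be paid for the whole computation. Store the sequence of blocks, the matrix $H$ and a factorization of $AH$. Together they define a linear map $\Psi:b\mapsto\xh$, which can be used for iterative refinement. One round costs $T$ steps of~\eqref{eq:db} on a single vector, at most two products with $A$, and $\bigO(m(n+d))$ further operations.

\begin{corollary}\label{cor:replay}
In Theorem~\ref{thm:main} suppose that $\mu>0$. Let $0<\delta<1$ and
\[
T\ge\frac4\mu\log\frac{16\,r^2\kappa^6}{\mu\delta}.
\]
With probability at least $1-\delta$ the following holds for all $b$ and all $i\ge0$. The iterates $x^{(0)}=0$, $x^{(i+1)}=x^{(i)}+\Psi(b-Ax^{(i)})$ satisfy
\[
\|x^{(i)}-\xls\|^2\le e^{-\mu iT/4}\,\frac{\|\br\|^2}{\sigma_1^2}.
\]
\end{corollary}

\textit{Proof.}
By~\eqref{eq:linear}, the map $E=AA^\dagger-A\Psi$ vanishes on $\range(A)^\perp$. Sum the bound of Theorem~\ref{thm:main} over an orthonormal basis of $\range(A)$, and use $Te^{-\mu T/2}\le1/\mu$. This gives
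\[
\EE\|E\|_F^2\le\frac{16\,r^2\kappa^6}{\mu}\,e^{-\mu T/2}\le\delta\,e^{-\mu T/4}.
\]
By Markov's inequality, $\|E\|^2\le e^{-\mu T/4}$ with probability at least $1-\delta$. The claim follows because $\br-Ax^{(i+1)}=E(\br-Ax^{(i)})$ and $x^{(i)}\in\range(A^*)$.
$\hfill\Box$

\subsection{Comparison of Convergence Rates}

We say that a method reaches accuracy $\varepsilon$ when its mean squared error is at most $\varepsilon^2\|\br\|^2/\sigma_1^2$. Algorithm~\ref{alg:main} does so after
\begin{equation}\label{eq:count}
T=\bigO\Big(\frac1\mu\log\frac{r\kappa}{\mu\varepsilon}\Big)
\end{equation}
iterations. We compare this with~\eqref{eq:nzz} in three situations.

Suppose first that $k\le r/2$ singular values are much smaller than the rest. With $m=4k$, inequality~\eqref{eq:paved} gives $\mu\ge\sigma_{k+1}^2/(2\Lambda)$. As $\sigma_1\to0$ with $\Lambda$, $\sigma_r$ and $\sigma_{k+1}$ fixed, the count~\eqref{eq:count} grows like $\log(1/\sigma_1)$. The counts from~\eqref{eq:nzz} and~\eqref{eq:acc} grow like $1/\sigma_1^2$ and $1/\sigma_1$.

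Second, no gap is needed. If $\sigma_j$ is of order $j^a\sigma_1$ for $j\le k$, as it is for first and second difference matrices with $a=1$ and $a=2$, then the exponent improves by a factor of order $k^{2a}$. For $a>1/2$ this exceeds the extra arithmetic, even without Corollary~\ref{cor:replay}.

Third, if $\sigma_1,\dots,\sigma_k$ are all comparable, the exponent improves only by a constant factor. The prefactor in Theorem~\ref{thm:main} can then make the bound weaker than~\eqref{eq:nzz} at low accuracy. The uncorrected iterate $x_T$ is still available, and the residual of $\xh$ is never larger than that of $x_T$.

With $\ell=4k+1$ test problems we have obtained the exponent $\sigma_{k+1}^2/(2\Lambda)$. The next result, proved in the appendix, shows that this has the right form for any prescribed small singular values. Only the constants in the exponent and in the index can be improved.

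\begin{proposition}\label{prop:lower}
Let $0<\sigma_1\le\dots\le\sigma_q<1$. There is an invertible $2q\times2q$ matrix with these as its $q$ smallest singular values, and a pair of pavings with $\Lambda=2$, for which the following holds. Let $0\le\ell<q$ and $T\ge1$. Let $\mathcal H$ be a subspace of dimension at most $\ell$, which may be random and may depend on $A$ and on the blocks drawn, but not on $b$. Then for some $b$ with $\|\xls\|=1$, the iterate of~\eqref{eq:db} satisfies
\[
\EE\min_{w\in\mathcal H}\|x_T+w-\xls\|^2\ge\frac1{2q}\Big(1-\frac{2\sigma_{\ell+1}^2}{\Lambda}\Big)^T .
\]
\end{proposition}

The case $\ell=0$ shows that no analysis of the uncorrected method can remove $\sigma_1$ from~\eqref{eq:nzz}.

\section{Choosing the blocks}\label{sec:blocks}

Theorem~\ref{thm:main} depends on the blocks only through $\overline P$ and $\overline Q$, so known bounds on mean projections apply directly. For single rows and columns drawn in proportion to their squared norms, $\overline P=A^*A/\|A\|_F^2$ and $\overline Q=AA^*/\|A\|_F^2$. The corrected extended Kaczmarz method with $m=2k$ therefore has
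\[
\mu=\frac{\sigma_1^2+\dots+\sigma_k^2}{k\,\|A\|_F^2}.
\]

For partitions we recall a result of Tropp~\cite{Tro09}, which builds on work of Bourgain, Tzafriri and Vershynin. We state a special case of the form used in~\cite{NT14,NZZ15}.

\begin{proposition}\label{prop:paving}
A matrix $A$ with $n$ rows of unit norm has a $(p,\frac12,\frac32)$ row paving with $p\le C_0\|A\|^2\log(1+n)$, where $C_0$ is an absolute constant.
\end{proposition}

\begin{corollary}\label{cor:paving}
Suppose that $A$ has no zero row or column. Let $\widetilde A$ and $\overline A$ be obtained by normalizing its rows and its columns, respectively. Run Algorithm~\ref{alg:main} on the original system with $m=2k\le2r$, drawing uniformly from the partitions that Proposition~\ref{prop:paving} provides for $\widetilde A$ and $\overline A^{\,*}$. Then, for an absolute constant $c>0$,
\[
\mu\ge\frac ck\,\min\bigg\{\frac{\sum_{j\le k}\sigma_j^2(\widetilde A)}{\|\widetilde A\|^2\log(1+n)},\ \frac{\sum_{j\le k}\sigma_j^2(\overline A)}{\|\overline A\|^2\log(1+d)}\bigg\}.
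\]
\end{corollary}

\textit{Proof.}
Scaling rows does not change the row space of a block, so $\overline P\succeq2\widetilde A^*\widetilde A/(3p)$. Similarly $\overline Q\succeq2\overline A\,\overline A^{\,*}/(3\overline p)$. At least $k$ of the numbers $\mu_1,\dots,\mu_{2k}$ come from the same operator, and their sum is at least the sum of its $k$ smallest eigenvalues.
$\hfill\Box$

\medskip
Overlapping blocks can also remove the large singular values. For $\lambda>0$, draw a set of rows $\upsilon$ with probability proportional to $\det(A_\upsilon A_\upsilon^*/\lambda)$, where the empty set has weight one and gives the zero projection. For this determinantal distribution it is known that~\cite{DKM20,MDK20}
\begin{equation}\label{eq:dpp}
\EE A_\upsilon^\dagger A_\upsilon=A^*A(A^*A+\lambda I)^{-1},\qquad\EE|\upsilon|=\sum_{j=1}^r\frac{\sigma_j^2}{\sigma_j^2+\lambda}.
\end{equation}

\begin{corollary}\label{cor:both}
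Let $1\le q<r$ and $\lambda=(\sigma_1^2+\dots+\sigma_{r-q}^2)/q$. Draw the row and column blocks from the determinantal distributions of $A$ and $A^*$, and let $m=4k+1\le2r$. Then each block has expected size at most $2q$, and
\[
\frac1\mu\le2+\frac{2r}{q}\cdot\frac{\sigma_{r-q}^2}{\sigma_{k+1}^2}.
\]
\end{corollary}

\textit{Proof.}
In the sum in~\eqref{eq:dpp}, the last $q$ terms contribute at most $q$, and so do the others by the choice of $\lambda$. Also $\mu_{2j-1}=\mu_{2j}=\sigma_j^2/(\sigma_j^2+\lambda)$. More than half of $\mu_1,\dots,\mu_m$ are therefore at least $\sigma_{k+1}^2/(\sigma_{k+1}^2+\lambda)$, and $\lambda\le r\sigma_{r-q}^2/q$.
$\hfill\Box$

\medskip
This rate involves neither the $q$ largest nor the $k$ smallest singular values. The corollary counts iterations and does not include the cost of sampling. Cheaper substitutes for determinantal sampling are developed in~\cite{DY24,DNRY25}.

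\section{An Accelerated Method with a Single Partition}\label{sec:acc}

We now apply the correction to an accelerated iteration that uses only a partition of the rows into $p$ blocks. For a parameter $\theta>0$, the pair $(\xls,\,b^\perp/\theta)$ solves the augmented system
\[
Ax+\theta y=b,\qquad A^*y=0 .
\]
Algorithm~\ref{alg:acc} treats this system by a stochastic primal--dual iteration of the kind introduced in~\cite{ZX17,CERS18}. Accelerated methods are normally tuned to a lower bound on $\sigma_1$. Here $\theta$ may be much larger than $\sigma_1$, and the test problems take care of the singular values below it.

\begin{algorithm}
\caption{Corrected Accelerated Block Solver}\label{alg:acc}
\begin{algorithmic}[1]
\Require $A$, $b$, integers $T,m\ge1$, $\theta>0$, a row partition, numbers $\rho_\upsilon\ge\max\{\theta,\|A_\upsilon\|\}$
\State Set $R=\sum_\upsilon\rho_\upsilon$, $h=1/(6R)$ and $h_\upsilon=1/(6\rho_\upsilon)$
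\State Form $\Omega$ and $B$ as in Algorithm~\ref{alg:main}, and set $X=0$, $Y=B/\theta$
\For{$t=1,\dots,T$}
\State $U=X+hA^*Y$
\State Draw $\upsilon$ with probability $\rho_\upsilon/R$, and set $\Delta=h_\upsilon(B-AU-\theta Y)_\upsilon$
\State $Y_\upsilon\gets Y_\upsilon+\Delta$ and $X\gets U+h_\upsilon A_\upsilon^*\Delta$
\EndFor
\State Compute $\xh$ from $X$ as in the last two lines of Algorithm~\ref{alg:main}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Accelerated Solver}

To use Lemma~\ref{lem:volume} we need a quadratic form that never increases in expectation, whatever the value of $\theta$, and that decreases quickly in all but a few directions. Put
\[
F=\theta A^*(\theta^2I+AA^*)^{-1},\qquad W=A^*A(\theta^2I+A^*A)^{-1}.
\]
The singular value decomposition of $A$ shows that
\begin{equation}\label{eq:F}
\|F\|\le\tfrac12,\qquad FA=\theta W,\qquad0\preceq AF\preceq\theta I,\qquad FF^*\preceq W\preceq I .
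\end{equation}
Define $V(e,f)=\|e\|^2+\|f\|^2+\ip{e}{Ff}$. Adding such a cross term is a standard device for damped oscillations; see~\cite{Vil09}. By~\eqref{eq:F},
\begin{equation}\label{eq:V}
\tfrac34\big(\|e\|^2+\|f\|^2\big)\le V(e,f)\le\tfrac54\big(\|e\|^2+\|f\|^2\big).
\end{equation}
Consider one column $(x,y)$ of $(X,Y)$, with right hand side $b$, and let $e=x-\xls$ and $f=y-b^\perp/\theta$.

\begin{lemma}\label{lem:acc}
Step $t$ of Algorithm~\ref{alg:acc} acts on $(e,f)$ as a linear map $M_t$ of $\range(A^*)\times\RR^n$ that does not depend on $b$, and
\[
\EE V\big(M_t(e,f)\big)\le V(e,f)-\frac{\theta}{24R}\big(\ip{e}{We}+\|f\|^2\big).
\]
\end{lemma}

\textit{Proof.}
Put $u=e+hA^*f$ and $g=-(Au+\theta f)$. Since $A^*b^\perp=0$, the vector $u$ is the error in the corresponding column of $U$, and $g$ is the corresponding column of $B-AU-\theta Y$. Hence
\[
M_t(e,f)=(u,f)+J,\qquad J=\big(h_\upsilon^2A_\upsilon^*g_\upsilon,\ h_\upsilon g_\upsilon\big),
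\]
where the second component is padded with zeros. This proves the first claim.

Let $D$ be the diagonal matrix equal to $h_\upsilon$ on the block $\upsilon$. That block is drawn with probability $h/h_\upsilon$, and $h_\upsilon\|A_\upsilon\|\le1/6$. With~\eqref{eq:V} this gives
\begin{equation}\label{eq:J}
\EE J=h\,(A^*Dg,\ g),\qquad\EE V(J)\le\frac54\cdot\frac{37}{36}\,h\ip{g}{Dg}\le\frac43\,h\ip{g}{Dg}.
\end{equation}
The gradient of $V$ at $(u,f)$ is $(2u+Ff,\ 2f+F^*u)$. Expand both $V((u,f)+J)$ and $V(e,f)=V(u-hA^*f,\,f)$ about $(u,f)$, and subtract. We get
\begin{equation}\label{eq:expand}
\EE V\big(M_t(e,f)\big)-V(e,f)=hL+\EE V(J)-\|u-e\|^2,
\end{equation}
where
\[
L=\ip{2u+Ff}{A^*(f+Dg)}+\ip{2f+F^*u}{g}.
\]
Using $Au+g=-\theta f$ and $FA=\theta W$, we rewrite this as
\[
L=-2\theta\|f\|^2+\ip{AFf}{f}-\theta\ip{u}{Wu}-\theta\ip{u}{Ff}-2\ip{g}{Dg}-\ip{(2\theta I-AF)f}{Dg}.
\]
By~\eqref{eq:F} and $\|D\|\le1/(6\theta)$,
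\begin{align*}
\ip{AFf}{f}&\le\theta\|f\|^2,\\
|\ip{u}{Ff}|&\le\tfrac12\ip{u}{Wu}+\tfrac12\|f\|^2,\\
|\ip{(2\theta I-AF)f}{Dg}|&\le\sqrt{2\theta/3}\;\|f\|\,\ip{g}{Dg}^{1/2}\le\tfrac\theta4\|f\|^2+\tfrac23\ip{g}{Dg}.
\end{align*}
Therefore $L\le-\frac\theta4\|f\|^2-\frac\theta2\ip{u}{Wu}-\frac43\ip{g}{Dg}$. Inserting this and~\eqref{eq:J} into~\eqref{eq:expand} gives
\[
\EE V\big(M_t(e,f)\big)-V(e,f)\le-\frac{h\theta}4\big(\|f\|^2+2\ip{u}{Wu}\big)-\|u-e\|^2 .
\]
To finish, note that $\ip{e}{We}\le2\ip{u}{Wu}+2\|u-e\|^2$ and that $h\theta=\theta/(6R)\le1/6$.
$\hfill\Box$

\medskip
The argument of Section~\ref{sec:main} now gives the accelerated rate.

\begin{theorem}\label{thm:acc}
Let $1\le m\le r$ and $\theta>0$, and put
\[
\nu=\frac{\theta}{30R}\cdot\frac1m\sum_{j=1}^m\frac{\sigma_j^2}{\sigma_j^2+\theta^2}.
\]
For every $b$ and every $T\ge1$, the output of Algorithm~\ref{alg:acc} satisfies
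\[
\sigma_1^2\,\EE\|\xh-\xls\|^2\le\EE\|A(\xh-\xls)\|^2\le6\,r\kappa^4\Big(1+\frac{\sigma_r^2}{\theta^2}\Big)(1-\nu)^T\,\|\br\|^2 .
\]
\end{theorem}

\textit{Proof.}
Give $\cX=\range(A^*)\times\RR^n$ the Euclidean norm $\sqrt V$. Let $K$ be the self-adjoint operator on $\cX$ whose quadratic form is the right side of the inequality in Lemma~\ref{lem:acc}. For $j\le r$, the $j$th smallest eigenvalue of $W\oplus I$ on this space is $w_j=\sigma_j^2/(\sigma_j^2+\theta^2)$. By~\eqref{eq:V} and the Courant--Fischer theorem, the $j$th largest eigenvalue of $K$ is at most $1-\frac45\cdot\frac{\theta}{24R}w_j$. Thus $\gamma_m\le1-\nu$.

Let $C\omega=(-A^*\omega,\ AA^*\omega/\theta)$, which is the initial error of a problem with least squares solution $A^*\omega$, and let $G(e,f)=Ae$. The derivation of~\eqref{eq:master} applies without change. By~\eqref{eq:V}, $\|G\|^2\le\frac43\sigma_r^2$. The cross term in $V(C\omega)$ equals $-\ip{A^*\omega}{WA^*\omega}\le0$, so $\|C\|_F^2\le r\sigma_r^2(1+\sigma_r^2/\theta^2)$. Substituting in~\eqref{eq:master} proves the second inequality. The first holds because $\xh\in\range(A^*)$.
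$\hfill\Box$

\medskip
If $\theta\le\sigma_{k+1}$ and $m=2k+1$, then more than half of the terms in the sum defining $\nu$ are at least $1/2$. Hence $\nu\ge\theta/(120R)$, and we obtain the following count.

\begin{corollary}\label{cor:acc}
Let $m=2k+1\le r$, $\sigma_{k+1}/2\le\theta\le\sigma_{k+1}$ and $\rho_\upsilon=\max\{\theta,\|A_\upsilon\|\}$. Then Algorithm~\ref{alg:acc} reaches accuracy $\varepsilon\le1/2$ after
\[
T=\bigO\bigg(\Big(p+\frac1{\sigma_{k+1}}\sum_\upsilon\|A_\upsilon\|\Big)\log\frac{r\kappa}{\varepsilon}\bigg)
\]
iterations.
\end{corollary}

For $k=0$ this is the known rate~\eqref{eq:acc}.

\subsection{Implementation}

The matrix $A^*Y$ is kept in memory and updated by adding $A_\upsilon^*\Delta$. An iteration then takes one product with $A_\upsilon$, one with $A_\upsilon^*$, and $\bigO(md)$ further operations. The refinement of Corollary~\ref{cor:replay} carries over with the same proof, using the bound of Theorem~\ref{thm:acc}.

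For a row paving one may take $\rho_\upsilon=\max\{\theta,\sqrt\beta\}$ for all blocks, which makes the sampling uniform. With $\theta$ and $m$ as in Corollary~\ref{cor:acc}, each digit then costs $\bigO(1+\sqrt\beta/\sigma_{k+1})$ passes over the matrix. The corresponding bound for block conjugate gradients on the normal equations is $\bigO(\|A\|/\sigma_{k+1})$ passes~\cite{OLe80}. For rows of unit norm, Proposition~\ref{prop:paving} gives $\beta=3/2$, while $\|A\|$ can be of order $\sqrt n$.

\begin{remark}
The correction also applies to the block coordinate descent method of~\cite{NZZ15}, whose residual is the sequence $z_t$ in~\eqref{eq:db}. Take the test solutions to be $m+1$ standard Gaussian vectors in $\RR^d$, where $m\le r$. Lemmas~\ref{lem:volume} and~\ref{lem:range}, with $\cX=\range(A)$, $M_t=I-Q_t$, $C=A$ and $v=\xls$, give
\[
\EE\|A(\xh-\xls)\|^2\le4\Big(1-\frac{\sigma_1^2+\dots+\sigma_m^2}{m\,\overline p\,\overline\beta}\Big)^T\|A\|_F^2\,\|\xls\|^2 .
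\]
Here the prefactor contains no condition number. For rank deficient $A$, however, $\xh$ need not approach the solution of minimum norm.
\end{remark}

\section{Summary of Approaches}\label{sec:sum}

All of the following apply to inconsistent and rank deficient systems.

\begin{description}
\item[Unknown spectrum:] Algorithm~\ref{alg:main} has no spectral parameter. One chooses $m$ to fit the available memory, and Theorem~\ref{thm:main} gives the mean of the $m$ smallest eigenvalues of the mean projections as the exponent.
\item[Known threshold:] If at most $k$ nonzero singular values lie below a known number $\theta$, then Algorithm~\ref{alg:acc} with $m=2k+1\le r$ converges at the accelerated rate of a matrix whose smallest singular value is $\theta$.
\item[Outliers at both ends:] In Corollary~\ref{cor:both} the block size pays for the large singular values, and the test problems pay for the small ones.
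\item[High accuracy or many right hand sides:] By Corollary~\ref{cor:replay} the test problems are run once, and all later work is done on single vectors.
\end{description}

\section{Related Work and Discussion}\label{sec:related}

Gower and Richt\'arik~\cite{GR15} express the rate of a general randomized projection method through the smallest eigenvalue of its mean projection. Theorem~\ref{thm:main} uses the next eigenvalues as well. Steinerberger~\cite{Ste21} showed that the randomized Kaczmarz error comes to be dominated by the small singular vectors. That observation suggests a low dimensional correction. The error keeps fluctuating around those vectors, however, which is why our test problems share their blocks with the main problem.

Corrections of this kind have a long history in deterministic solvers. Subspace correction methods become robust for nearly singular systems when the near kernel is added as a subspace~\cite{LWXZ07}, and Ke and Luo~\cite{KL26} use a kernel augmentation for Kaczmarz methods. Bootstrap multigrid~\cite{BBKL11} finds slowly converging components by relaxing random test vectors, and we borrow that idea. The block conjugate gradient method~\cite{OLe80} ignores as many small eigenvalues as it has extra right hand sides. Our results give randomized row and column methods the same property, while keeping their dependence on block norms in place of $\|A\|$.

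There are also indirect routes. One can apply conjugate gradients to cyclic Kaczmarz sweeps~\cite{BE79}, with a rate that depends on the spectrum of the sweep. One can use a stochastic solver for shifted systems inside an outer eigenvector iteration, as in~\cite{GHJ16}. We expect that such nesting could match Corollary~\ref{cor:acc} up to further logarithmic factors. It would require a shift and inner tolerances, and Algorithm~\ref{alg:main} has neither.

Following volumes under a product of random matrices is the classical way to study Lyapunov exponents~\cite{BL85}. Lemma~\ref{lem:volume} is a finite time estimate of this type, in the form that the range finder of~\cite{HMT11} requires. It uses only a one-step bound on a quadratic form, so it can be applied to other linear stochastic iterations that have such a bound.

Our results are for exact arithmetic, and we report no experiments. The columns of $H$ become nearly dependent as $T$ grows, so an implementation should use a rank revealing factorization in the last step. A rounding error analysis remains open. We have also not optimized the powers of $\kappa$ in the prefactors, which affect the length of the initial phase but not the rate.

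\appendix

\section{Proof of intermediate results}

\textit{Proof of Lemma~\ref{lem:range}.}
If $m=1$, take $c=0$. If $m>q$, then $\Omega$ has rank $q$ almost surely and the minimum is zero. Otherwise let $[V_1,V_2]$ be an orthogonal matrix of right singular vectors of $N$, where $V_1$ belongs to the $m-1$ largest singular values. Then $\|NV_2\|_F^2=\tail_m(N)$.

Put $\Omega_i=V_i^*\Omega$ and $v_i=V_i^*v$. The matrices $\Omega_1$ and $\Omega_2$ are independent and standard Gaussian, and $\Omega_1$ has full row rank almost surely. Choose $c=\Omega_1^\dagger v_1$, so that $Nv-N\Omega c=NV_2(v_2-\Omega_2c)$. Averaging over $\Omega_2$ gives
\[
\EE\big[\|Nv-N\Omega c\|^2\mid\Omega_1\big]=\|NV_2v_2\|^2+\|NV_2\|_F^2\|c\|^2\le\tail_m(N)\big(\|v_2\|^2+\|c\|^2\big).
\]
If $\Gamma$ is an $a\times a'$ standard Gaussian matrix with $a'\ge a+2$, then $\EE(\Gamma\Gamma^*)^{-1}=I/(a'-a-1)$; see~\cite[Section~3.2]{Mui82}. With $a=m-1$ and $a'=m+1$ we obtain $\EE\|c\|^2=v_1^*\,\EE(\Omega_1\Omega_1^*)^{-1}v_1=\|v_1\|^2$, and the lemma follows.
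$\hfill\Box$

\medskip
\textit{Proof of Proposition~\ref{prop:lower}.}
Put $c_j=1-\sigma_j^2$ and let $A$ be the direct sum of the matrices
\[
\begin{pmatrix}1&0\\ c_j&\sqrt{1-c_j^2}\end{pmatrix},\qquad j=1,\dots,q .
\]
The squared singular values of $A$ are $1\pm c_j$, so the $q$ smallest are as prescribed and $\|A\|^2\le2$. Put the first rows of the summands in one block and the second rows in another. This is a $(2,1,1)$ row paving. Put all columns in a single block, with $\overline\beta=2$. Then $\Lambda=2$ and $z_t=0$ for $t\ge1$. Consequently
\[
x_T-\xls=-N\xls,\qquad N=(I-P_T)\cdots(I-P_1).
\]

On the $j$th summand, each factor projects onto one of two lines whose angle has cosine $c_j$. Let $S$ be the number of times the row block changes during the $T$ steps. The nonzero singular values of $N$ are then $c_1^S\ge\dots\ge c_q^S$. If $\Pi$ is the orthogonal projection onto $\mathcal H$, the Eckart--Young theorem gives $\|(I-\Pi)N\|_F^2\ge c_{\ell+1}^{2S}$. Since $S$ is binomial with parameters $T-1$ and $1/2$,
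\[
\EE\|(I-\Pi)N\|_F^2\ge\Big(\frac{1+c_{\ell+1}^2}2\Big)^{T-1}\ge c_{\ell+1}^T=\Big(1-\frac{2\sigma_{\ell+1}^2}{\Lambda}\Big)^T .
\]
One of the $2q$ columns of $(I-\Pi)N$ accounts for at least a fraction $1/(2q)$ of this expectation. Take $\xls$ to be the corresponding coordinate vector and $b=A\xls$.
$\hfill\Box$

\end{document}
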